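# Recursive maximum likelihood without projection or resetting: first-order moving average models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for the recursive maximum likelihood method keep the predictor stable by projection or resetting, or assume that it stays stable. We show that for a first-order moving average model neither is needed. If the residual and its gradient are filtered with the same parameter estimate, the bare Gauss–Newton recursion converges almost surely, from every initial condition, to a stationary point of the prediction error criterion inside the stability interval. The model may be misspecified. The data need only come from an exponentially stable filter with no zero on $[-1,1]$, driven by independent noise with constant variance and bounded moments. For a correct invertible model, the estimate is consistent and has the limit distribution of the off-line prediction error estimate. The timing of the filters matters: if the gradient filter uses an estimate one sample newer, the recursion diverges with positive probability under Gaussian noise. As an application, we give an adaptive input design scheme for finite impulse response plants with first-order moving average noise. It uses a decoupled estimator, needs no prior parameter set, and attains the accuracy of the oracle experiment.

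## I. Introduction

Adaptive input design combines a recursive estimator with an input generator that is tuned to the current model. The recursive prediction error method, called recursive maximum likelihood (RML) for ARMAX models, is the natural estimator because it can match off-line accuracy. However, it filters the data through the inverse of the estimated noise polynomial, and nothing in the update keeps that filter stable.

Existing theory deals with this by intervening. The estimates are projected onto a set of stable predictors in [2], [3], and they are monitored in [6], [7]. In [4], [5] they are reset when they leave a set of jointly stable predictors. Textbooks warn that RML diverges easily without such precautions [8, Section 5.3.4].

Huang, Hjalmarsson and Gerencsér [1] base their analysis of adaptive input design on resetting and joint stability. They also report an experiment that their theory does not explain. For a plant with first-order moving average noise, they let the noise coefficient range over $[-5,5]$, where most predictors are unstable, and the algorithm still performed well. This suggests removing the safeguards altogether and asking:

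- (i) Does the unmodified recursion find its own way into the stability region, and stay there?
- (ii) If so, is it consistent, and as accurate as the off-line method?
- (iii) Can it support an adaptive experiment that matches the oracle design?

The closest earlier work is by Cantor and Findley [9], who study RML for possibly misspecified first-order moving average (MA(1)) models. They prove convergence under the hypothesis that the estimates eventually remain in a compact subset of $(-1,1)$. For RML they support this hypothesis by simulations and by limited results for a monitored version. Pseudo-linear regression, which omits the gradient filter, converges without monitoring under a positive real condition [10], but is in general not efficient. Self-stabilization has also been described for constant-gain adaptive filters [11]. We know of no almost sure convergence theorem for unmonitored RML, even for MA(1) models.

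This paper answers (i) and (ii) for MA(1) models, and thereby proves the hypothesis of [9] for the data considered here. It answers (iii) for the model class of the experiment in [1], using a decoupled estimator. It also shows that a one-sample change of timing destroys the result. Higher-order noise polynomials are not treated.

Section II describes the data and Section III the recursion. Section IV gives the main results, and Section V applies them to input design. Section VI concludes. Proofs are in the appendices.

*Notation:* $q^{-1}$ is the backward shift. Intervals of time are sets of consecutive integers, and $|I|$ is the size of $I$. We write $\xi_n=O(n^{a+})$ if $\xi_n=O(n^{a+\gamma})$ almost surely (a.s.) for every $\gamma>0$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## II. Data and model

Let $(\mathcal F_n)$ be a filtration to which all signals are adapted.

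**Assumption 1.** The variables $e_1,e_2,\dots$ are independent, with mean zero, variance $\sigma^2>0$, and $\sup_n\mathbb E|e_n|^r<\infty$ for every $r$. For each $n$, the sequence $(e_k)_{k>n}$ is independent of $\mathcal F_n$.

**Assumption 2.** The data are
$$y_n=\sum_{j=0}^{n-1}h_je_{n-j}+\eta_n ,\tag{1}$$
where $|h_j|\le C\lambda^j$ for some $\lambda\in(0,1)$, and $H(z)=\sum_jh_jz^j$ has no zero on the real interval $[-1,1]$. The perturbation $\eta$ satisfies
$$\beta_n:=\sup_{I\subset(n,\infty)}\ \max_{\pm}\ |I|^{-1/2}\Big|\sum_{k\in I}(\pm1)^k\eta_k\Big|\longrightarrow0\quad\text{a.s.},\tag{2}$$
where the supremum is over finite intervals.

*Remark 2.1.* Stable and invertible ARMA processes driven by such noise are covered, since an exponentially decaying initial transient satisfies (2). In Section V, $\eta$ will be the error caused by estimating the plant.

We fit the model $y_n=e_n-\theta e_{n-1}$. For fixed $\theta\in(-1,1)$, define the filters
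$$\bar x_n=y_n+\theta\bar x_{n-1},\qquad \bar\psi_n=\bar x_n+\theta\bar\psi_{n-1}.\tag{3}$$
Then $\bar x_n$ is the prediction error and $\bar\psi_{n-1}$ is its derivative with respect to $\theta$. The asymptotic criterion is
$$W(\theta)=\frac{\sigma^2}{4\pi}\int_{-\pi}^{\pi}\frac{|H(e^{i\omega})|^2}{|1-\theta e^{i\omega}|^2}\,d\omega .\tag{4}$$

## III. Prediction error estimation

The Gauss–Newton method for (4) gives the following algorithm.

> **RML without safeguards.** Choose any real numbers $\theta_0,x_0,\psi_0$ and any $S_0>0$. For $n\ge1$, compute
> $$\varepsilon_n=y_n+\theta_{n-1}x_{n-1},\tag{5a}$$
> $$S_n=S_{n-1}+\psi_{n-1}^2,\qquad \theta_n=\theta_{n-1}-\psi_{n-1}\varepsilon_n/S_n,\tag{5b}$$
> $$x_n=y_n+\vartheta_nx_{n-1},\qquad \psi_n=x_n+\vartheta_n\psi_{n-1}.\tag{5c}$$

There are two standard versions; see [3], [9]. The *prediction error version* takes $\vartheta_n=\theta_{n-1}$ for all $n$, so that $x_n=\varepsilon_n$. The *residual version* takes $\vartheta_n=\theta_n$ for all $n$. Every statement about (5) below holds for both. The estimate may take any real value, and no signal or step is limited.

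## IV. Convergence and accuracy analysis

**Theorem 4.1.** Under Assumptions 1 and 2, for every initial condition, the estimate $\theta_n$ in (5) converges a.s. to a point $\theta_\infty\in(-1,1)$ with $W'(\theta_\infty)=0$.

The proof distinguishes two kinds of times. Put $\delta_t=1-|\theta_t|$, and let $K_1,K_2\ge1$. A time $t$ is *safe* if
$$\delta_t>0,\qquad \delta_t^4S_t\ge K_1,\qquad \delta_t^3S_t\ge K_1x_t^2 .\tag{6}$$
It is a *burst time* if
$$x_t^2\ge K_2\big(S_t^{1/4}+|\psi_t|^{2/3}\big).\tag{7}$$
At a safe time the gain is small enough for averaging to work, however close $\theta_t$ is to the boundary. At a burst time the filter state dominates the incoming noise. The next three lemmas hold under Assumptions 1 and 2.

**Lemma 4.1.** Let $K_1$ be sufficiently large. Almost surely, if there are infinitely many safe times, then $\theta_n$ converges to a zero of $W'$ in $(-1,1)$.

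**Lemma 4.2.** Given $K_1$, let $K_2$ be sufficiently large. Almost surely, if there are infinitely many burst times, then there are infinitely many safe times.

**Lemma 4.3.** For any $K_1,K_2$, there are a.s. infinitely many times that are safe or are burst times.

*Proof:* See Appendices B, C and D. Together, the three lemmas prove Theorem 4.1.

*Remark 4.1.* Lemma 4.2 rests on the following mechanism. When $y_n$ is negligible, (5c) gives
$$\psi_n/x_n=1+\psi_{n-1}/x_{n-1},$$
however the coefficient varies. The ratio therefore becomes positive, and from then on the updates reduce $|\theta_n|$. This identity needs the two filters to share their coefficient.

**Theorem 4.2.** Suppose that Assumption 1 holds and that $y_n=e_n-\theta^*e_{n-1}$, with $|\theta^*|<1$ and $e_0=0$. Then, for every initial condition, $\theta_n\to\theta^*$ a.s. and
$$\sqrt n\,(\theta_n-\theta^*)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\,1-\theta^{*2}).$$

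*Proof:* See Appendix E.

This is the limit distribution of the off-line prediction error estimate [12]. For Gaussian noise its variance is the Cramér–Rao bound.

General schemes such as those in [1], [4] place the prediction error and its derivative in one state vector and propagate it with the latest estimate. For our model this replaces (5c) by
$$x_n=y_n+\theta_{n-1}x_{n-1},\qquad \psi_n=x_n+\theta_n\psi_{n-1}.\tag{8}$$
The frozen filters, and hence the associated differential equation, are the same as for (5). The global behaviour is different.

**Theorem 4.3.** In the setting of Theorem 4.2, let the noise be Gaussian. Run (5a), (5b) and (8) from $\theta_0=x_0=\psi_0=0$, with any $S_0>0$. Then, with positive probability, $|\theta_n|\to\infty$ at least geometrically.

*Proof:* See Appendix F.

## V. Adaptive input design

Consider the plant
$$v_n=b^{*T}\varphi_n+e_n-\theta^*e_{n-1},\qquad \varphi_n=(u_{n-1},\dots,u_{n-p})^T,\qquad|\theta^*|<1,\tag{9}$$
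with input $u$ and output $v$, at rest for $n\le0$. Let $s_1,s_2,\dots$ be independent of each other and of $e$, with mean zero, variance one and uniformly bounded moments of each order.

A *design map* $g=(g_0,\dots,g_m):\mathbb R^{p+1}\to\mathbb R^{m+1}$ assigns an input filter to each model $(b,\theta)$. It may, for example, be a spectral factor of an optimal input spectrum. The oracle applies $u_n^*=\sum_jg_j(b^*,\theta^*)s_{n-j}$.

**Algorithm 5.1.** At time $n\ge1$:

1. *Preliminary estimate.* Compute $\tilde b_n=(I+\sum_{k\le n}\varphi_k\varphi_k^T)^{-1}\sum_{k\le n}\varphi_kv_k$, with $\tilde b_0=0$.
2. *Noise model.* Take one step of (5) with $y_n=v_n-\tilde b_{n-1}^T\varphi_n$.
3. *Prefiltering.* Starting from zero, set $\varphi_n^f=\varphi_n+\theta_{n-1}\varphi_{n-1}^f$ and $v_n^f=v_n+\theta_{n-1}v_{n-1}^f$.
4. *Plant estimate.* Compute $b_n=(I+\sum_{k\le n}\varphi_k^f\varphi_k^{fT})^{-1}\sum_{k\le n}\varphi_k^fv_k^f$.
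5. *Input.* Apply $u_n=\sum_{j=0}^mg_j(b_{n-j},\theta_{n-j})s_{n-j}$, omitting terms with $j\ge n$.

Steps 1 and 4 are recursive least squares, and Step 3 is the usual prefiltering of generalized least squares [12].

**Theorem 5.1.** Suppose that $e$ satisfies Assumption 1. Let $g$ be measurable, bounded and continuous at $(b^*,\theta^*)$, with $\inf|g_0|>0$. Then Algorithm 5.1 gives $(b_n,\theta_n)\to(b^*,\theta^*)$ a.s., and
$$\sqrt n\begin{pmatrix}b_n-b^*\\ \theta_n-\theta^*\end{pmatrix}\xrightarrow{\ \mathcal L\ }\mathcal N\left(0,\begin{pmatrix}\sigma^2R_*^{-1}&0\\0&1-\theta^{*2}\end{pmatrix}\right).$$
Here $R_*$ is the stationary covariance of $(1-\theta^*q^{-1})^{-1}(u^*_{n-1},\dots,u^*_{n-p})^T$.

*Proof:* See Appendix G.

*Remark 5.1.* This is the limit distribution of the off-line prediction error method under the oracle input [12]. For the plants (9), the conclusion of [1] on asymptotic accuracy is thus obtained without a parameter domain, resetting, a condition on the differential equation, or smoothness of the design map. Unlike [1], we update the plant and noise parameters with separate gains, and we make no claim about moments of the error.

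## VI. Conclusion

For MA(1) models, under Assumptions 1 and 2, RML stabilizes its own predictor when its two filters use the same estimate. For a correct model it then has the asymptotic accuracy of the off-line method. A recursion with the same differential equation can diverge, so averaging alone cannot decide whether a safeguard is needed. The corresponding questions for higher-order noise polynomials and for a fully coupled gain matrix remain open.

## Appendix A. Preliminaries

We use Doob's and Burkholder's inequalities and the martingale limit theorems in [13]. In particular, for predictable $p_k$ and every $\gamma>0$,
$$\sum_{k\le n}p_ke_k=O\Big(\big(1+\textstyle\sum_{k\le n}p_k^2\big)^{1/2+\gamma}\Big)\quad\text{a.s.}$$
We also use Whittle's inequality [14]: under Assumption 1, the centred $L^r$ norm of $\sum Q_{jk}e_je_k$ is at most $C_r(\sum Q_{jk}^2)^{1/2}$. Finally, the Paley–Zygmund inequality gives a constant $c>0$ such that
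$$\mathbb P\Big(\big|a+\textstyle\sum_ka_ke_k\big|^2\ge\tfrac12\sigma^2\sum_ka_k^2\Big)\ge c\tag{10}$$
for every real $a$ and every square summable sequence $(a_k)$.

**Variation of the estimate.** Comparison with an integral gives, for $r>1$,
$$\sum_{n>t}\psi_{n-1}^2S_n^{-r}\le S_t^{1-r}/(r-1).\tag{11}$$
Taking $r=2$ and using the Cauchy–Schwarz inequality,
$$\sum_{t<n\le t'}|\theta_n-\theta_{n-1}|\le S_t^{-1/2}\Big(\sum_{t<n\le t'}\varepsilon_n^2\Big)^{1/2}.\tag{12}$$

**Frozen filters.** Consider (3) in stationarity with $\eta=0$, and put $\ell=1/(1-|\theta|)$. Then
$$\mathbb E\,\bar\psi_{n-1}\bar x_n=W'(\theta)=\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}\frac{|H(e^{i\omega})|^2(\cos\omega-\theta)}{|1-\theta e^{i\omega}|^4}\,d\omega .$$
Rescale the frequency near $0$ or $\pi$ by $\ell$. As $\theta\to\pm1$, this gives
$$\Big(\frac{\mathbb E\bar x_n^2}{\ell},\ \frac{W'(\theta)}{\ell^2},\ \frac{\mathbb E\bar\psi_n^2}{\ell^3}\Big)\to\sigma^2H(\pm1)^2\Big(\frac12,\ \pm\frac14,\ \frac14\Big).\tag{13}$$
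Hence the first and third ratios lie between positive constants on $(-1,1)$. There is also a $\delta^\circ\in(0,1/2)$ such that
$$\operatorname{sign}(\theta)W'(\theta)\ge c\ell^2\qquad\text{when }0<1-|\theta|\le\delta^\circ.\tag{14}$$
Since $W'$ is analytic, it has finitely many zeros.

**Growth of $S_n$.** There is a constant $\kappa>0$ such that, a.s., $S_n\ge\kappa n$ for all large $n$.

To prove this, write $\psi_n=y_n+\vartheta_n(x_{n-1}+\psi_{n-1})$. This is affine in $y_n$, with $\mathcal F_{n-1}$-measurable coefficients. Its slope $A_n$ is $1$ in the prediction error version and $1-\psi_{n-1}(x_{n-1}+\psi_{n-1})/S_n$ in the residual version. Choose $M$ so that the times with $|y_n|>M$ have upper density at most $1/2$ a.s.

In the residual version, suppose that $|y_n|\le M$, $|A_n|<1/2$ and $|\psi_{n-1}|,|\psi_n|\le a$, where $a$ is a small constant. Then $|x_{n-1}+\psi_{n-1}|>S_0/(2a)$, so $|\theta_n|\le2a(a+M)/S_0\le1$. It follows that $|x_n|\le2a$ and $|A_{n+1}-1|\le3a^2/S_0\le1/2$.

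In both versions, therefore, at least $n/5$ of the times $k\le n$ satisfy $|\psi_k|>a$ or $|A_k|\ge1/2$, for large $n$. If $|A_k|\ge1/2$, then $2|\psi_k|\ge|h_0e_k+p_k|-|\eta_k|$ with $p_k$ predictable. Here $h_0\ne0$ and $\eta_k\to0$. The claim follows from (10) and the martingale law of large numbers.

**Partial sums.** Define
$$\|\xi\|_I=\max_{J\subset I,\ \pm}\Big|\sum_{n\in J}(\pm1)^n\xi_n\Big|,$$
where $J$ runs over subintervals. Summation by parts gives
$$\Big|\sum_{n\in I}(\pm1)^np_n\xi_n\Big|\le\|\xi\|_I\big(\max_I|p|+\operatorname{Var}_Ip\big),\tag{15}$$
where $\operatorname{Var}$ denotes total variation.

Given $t$, put $\hat y_n=\sum_{j<n-t}h_je_{n-j}$ for $n>t$. This sequence is independent of $\mathcal F_t$. Applying Doob's and Burkholder's inequalities to each lag gives
$$\mathbb E\|\hat y\|_I^r\le C_r|I|^{r/2}.\tag{16}$$

Let $\beta^\circ>0$ be a small constant, fixed before $K_1$. Let $E=E(n_0)$ be the event that, for all $n\ge n_0$,
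$$S_n\ge\kappa n,\qquad\beta_n\le\beta^\circ,\qquad\sum_{j<n}\lambda^j|e_{n-j}|\le n^{1/200}.$$
Since $\mathbb P(E(n_0))\to1$, it suffices to prove the lemmas on $E$, with $n_0$ large. On $E$, for $n>t\ge n_0$,
$$|y_n-\hat y_n-\eta_n|\le C\lambda^{n-t}S_t^{1/200},\qquad|y_n|\le CS_n^{1/200}.\tag{17}$$

**Zero–one principle.** Let $F\in\mathcal F_\infty$ and $G_t\in\mathcal F_t$. Suppose that $\mathbb P(F\mid\mathcal F_t)\le1-c$ on $G_t$ for all large $t$. Then, a.s. on $F$, only finitely many $G_t$ occur. This holds because $\mathbb P(F\mid\mathcal F_t)\to1$ a.s. on $F$, by Lévy's theorem.

## Appendix B. Proof of Lemma 4.1

**Step 1: one window.** Let $t\ge n_0$ and $\delta_t>0$. Put
$$\ell=1/\delta_t,\quad\Lambda=S_t/\ell^4,\quad L=\Lambda^{1/100},\quad w=\lceil\ell L^{20}\rceil,\quad t'=t+w.$$
Assume that $\Lambda$ is large and that $x_t^2\le\ell\max(\Lambda/K_1,L^4)$. Primes denote the same quantities at time $t'$.

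Let $\bar x,\bar\psi$ solve (3) with $\theta=\theta_t$, input $\hat y$ and zero state at time $t$. Let $B_t$ be the event that both of the following hold.

- (a) $\|\hat y\|_I\le L\ell^{1/2}$ for every $I\subset(t,t']$ with $|I|\le\lceil\ell\rceil$.
- (b) The averages over $(t,t']$ of $\bar x_n^2/\ell$, $\bar\psi_{n-1}\bar x_n/\ell^2$ and $\bar\psi_{n-1}^2/\ell^3$ are within $1/L$ of their stationary means.

Then
$$\mathbb P(B_t^c\mid\mathcal F_t)\le\Lambda^{-2}.\tag{18}$$
For (a), apply (16) to $O(L^{20})$ overlapping intervals of length $2\lceil\ell\rceil$. For (b), each sum is a quadratic form in the noise, with operator norm $O(\ell)$ and trace norm $O(w)$. Its Hilbert–Schmidt norm is thus $O(wL^{-10})$, and the zero initial state changes its mean by $O(\ell)$. Whittle's inequality with large $r$ now gives (18).

Work on $E\cap B_t$. By (17), $\|y\|_I\le CL\ell^{1/2}$ for the intervals in (a). As long as $|\theta_k-\theta_t|\le\delta_t/2$ for $k\le n$,
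$$|x_n|\le e^{-(n-t)/(2\ell)}|x_t|+CL\ell^{1/2}.\tag{19}$$
For $\ell>2$, the coefficients have constant sign, and (19) follows from (15) on blocks of length $\lceil\ell\rceil$. For $\ell\le2$, it follows by summing absolute values.

Since $|\varepsilon_{n+1}|\le|y_{n+1}|+|x_n|$, (12) gives
$$\ell\sum_k|\theta_k-\theta_{k-1}|\le C\Big(\frac{x_t^2}{\ell\Lambda}\Big)^{1/2}+CL^{-39},\tag{20}$$
where the sum runs over $t<k\le\min(n+1,t')$. The right side is less than $1/2$. By induction, (19) and (20) hold throughout the window. Consequently $\Lambda'\ge\Lambda/16$ and $|x_{t'}|\le L'^2\ell'^{1/2}$. Moreover,
$$|\psi_n-\vartheta_{t+1}\cdots\vartheta_n\psi_t|\le(n-t)e^{-(n-t)/(2\ell)}|x_t|+CL\ell^{3/2}.\tag{21}$$

Call the window *settled* if $|x_t|\le L^2\ell^{1/2}$ and $|\psi_t|\le L^2\ell^{3/2}$. There are two cases.

- If $|\psi_t|\le\Lambda\ell^{3/2}$, then (21) shows that the next window is settled. In particular, every window after a settled one is settled.
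- Otherwise, (21) gives $|\psi_n|\ge|\psi_t|/2$ for $0\le n-t<\ell/4$. Hence $S_{t'}\ge\Lambda S_t/16$ and $\Lambda'\ge2\Lambda$.

**Step 2: a settled window.** Here $|x_n|\le CL^2\ell^{1/2}$, $|\psi_n|\le CL^2\ell^{3/2}$ and $|\theta_n-\theta_t|\le CL^{-39}/\ell$ throughout. Subtract the frozen recursions and use (15) and (17). This gives
$$\frac{|\varepsilon_n-\bar x_n|+|x_n-\bar x_n|}{\ell^{1/2}}+\frac{|\psi_n-\bar\psi_n|}{\ell^{3/2}}\le C\big(L^2e^{-c(n-t)/\ell}+L^{-37}+\beta_t\big).$$
The root mean square of the right side over the window is $O(L^{-8}+\beta_t)$. For small $\beta^\circ$, condition (b) and (13) therefore give
$$cw\ell^3\le S_{t'}-S_t\le Cw\ell^3.\tag{22}$$
Thus $S_n/S_t=1+O(L^{-80})$ in the window. By (b) and the Cauchy–Schwarz inequality,
$$\theta_{t'}-\theta_t=-\frac w{S_t}\Big[W'(\theta_t)+O\big(\ell^2(L^{-1}+\beta_t)\big)\Big].\tag{23}$$

Put $\tilde\delta_t=\min(\delta_t,\delta^\circ/2)$. By (14), (20) and (23), $\tilde\delta_{t'}\ge\tilde\delta_t$. By (22), $\tilde\delta^4S$ increases by at least $cL^{20}\ge1$. Note also that $c\Lambda\le\tilde\delta_t^4S_t\le\Lambda$.

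**Step 3: successive windows.** Start at a safe time $\tau_0$, and let $\tau_{i+1}=\tau_i'$ as long as $\delta_{\tau_i}>0$. Write $\Lambda_i,w_i$ for the values at $\tau_i$. On $E$, as long as the events $B_{\tau_i}$ occur, Steps 1 and 2 show inductively that
$$\Lambda_i\ge c(K_1+i).$$
Indeed, $\Lambda_i$ at least doubles in every unsettled window except possibly the last, and afterwards $\tilde\delta^4S$ grows by at least one per window. By (18), the conditional probability that some $B_{\tau_i}$ fails while this bound holds is at most $C\sum_i(K_1+i)^{-2}$. This is less than $1/2$ for large $K_1$.

Suppose that $E$ and all the $B_{\tau_i}$ occur. Then some window is settled. Otherwise $\Lambda_i$ would grow geometrically, so by (20) $\ell$ would stay bounded. Then (21) and $\psi_t^2\le S_{t'}$ would give $|\psi_{t'}|=O(\Lambda'^{1/2})$, which eventually puts us in the first case of Step 1.

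It follows that $\inf_i\delta_{\tau_i}>0$, and (23) becomes
$$\theta_{\tau_{i+1}}=\theta_{\tau_i}-\gamma_i\big(W'(\theta_{\tau_i})+o(1)\big),\qquad\gamma_i=w_i/S_{\tau_i}\to0.$$
By (22) and $S_n\to\infty$, we have $\sum_i\gamma_i=\infty$. A closed interval without zeros of $W'$ can eventually be crossed in only one direction. As there are finitely many zeros, $\theta_{\tau_i}$ converges. Its limit is a zero because $\sum_i\gamma_i=\infty$. By (20), $\theta_n$ has the same limit.

Let $F$ be the part of $E$ on which this convergence fails. We have shown that $\mathbb P(F\mid\mathcal F_t)\le1/2$ whenever $t\ge n_0$ is safe. The zero–one principle completes the proof. ∎

## Appendix C. Proof of Lemma 4.2

Let $F$ be the part of $E$ on which no time $n\ge n_0$ is safe. By the zero–one principle, it suffices to prove that $\mathbb P(F\mid\mathcal F_t)\le1/2$ at large burst times. Constants in this appendix may depend on $K_1$ but not on $K_2$.

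**Step 1: the estimate stays away from zero.** On $F$, we have $|\theta_n|\ge c_1>0$ for all large $n$.

To see this, note that $\psi_n-\theta_n\psi_{n-1}$ equals $x_n$ in the residual version and $(1+\psi_{n-1}^2/S_n)x_n$ in the other. So $|\theta_n|<c_1\le1$ implies $|x_n|\le2S_{n+1}^{1/2}$. With (17), we obtain in turn
$$|\varepsilon_{n+1}|\le3c_1S_{n+1}^{1/2},\qquad|\theta_{n+1}|\le4c_1,\qquad|x_{n+1}|\le9c_1S_{n+1}^{1/2}.$$
For small $c_1$, time $n+1$ would be safe.

**Step 2: normalization.** Relabel a large burst time as $0$, and put $N=x_0^2/K_2\ge S_0^{1/4}\ge1$. By (7),
$$S_0\le x_0^2N^3,\qquad|\psi_0/x_0|\le N.$$
By (16) on dyadic intervals, the event
$$B=\big\{\|\hat y\|_{(0,n]}\le CN^{1/2}(1+n/N)\text{ for all }n\big\}$$
has conditional probability at least $1/2$. We show that $B\cap F$ is empty. On this intersection, (2) and (17) give
$$\|y\|_{(0,n]}\le CK_2^{-1/2}|x_0|(1+n/N).\tag{24}$$

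Put $\Pi_n=\vartheta_1\cdots\vartheta_n$, with $\Pi_0=1$, and define
$$X_n=\frac{x_n}{x_0\Pi_n},\qquad Y_n=\frac{\psi_n}{x_0\Pi_n},\qquad\tilde X_n=X_{n-1}+\frac{y_n}{x_0\Pi_{n-1}\theta_{n-1}}.$$
The recursion becomes
$$X_n=1+\sum_{k=1}^n\frac{y_k}{x_0\Pi_k},\qquad Y_n=Y_{n-1}+X_n,\tag{25}$$
$$\theta_n=\theta_{n-1}(1-f_n),\qquad f_n=\frac{x_0^2\Pi_{n-1}^2Y_{n-1}\tilde X_n}{S_0+x_0^2\sum_{0\le k<n}\Pi_k^2Y_k^2}.\tag{26}$$

Let $\nu\le\infty$ be the first $n\ge1$ at which $X_n$ or $\tilde X_n$ leaves $[0.99,1.01]$, or at which $x_n^2<N+n$. All intervals below are truncated before $\nu$.

Before $\nu$, $Y_n$ increases by about one per step. Let $n_1$ be the first $n\ge0$ with $Y_n>0$, and $n_2$ the first with $Y_n\ge2$, each taken as $\nu$ if it is not reached earlier. Then $n_2\le n_1+3$ and $n_2\le5N$. By (26):

- on $[0,n_1]$, $\theta_n$ has constant sign and $|\theta_n|$ is nondecreasing;
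- on $[n_2,\nu)$, $\theta_n$ has constant sign and $|\theta_n|$ is nonincreasing, since $0<f_n\le\tilde X_n/Y_{n-1}<1$ for $n>n_2$.

Let $n_3$ be the first $n\in[n_2,\nu)$ with $|\theta_n|<1$, or $n_3=\nu$ if there is none.

**Step 3: the state cannot decay much.** We claim that
$$\sum_{n<\nu}\max(\delta_n,0)\le C.\tag{27}$$
Apart from at most three terms, the positive terms lie in an initial part of $[0,n_1]$ and in $[n_3,\nu)$. On either piece, $|\Pi_n|$ decreases. If the piece starts at $k_0$, we therefore have
$$S_n\ge c\,x_n^2\sum_{k_0\le k<n}Y_k^2.$$
Suppose that $S_n\ge cx_n^2m^3$ with $0<m\le N+n$. Since $x_n^2\ge N+n$, we also have $S_n\ge cm^4$. As $n$ is not safe, it follows that $\delta_n\le C/m$.

On the final piece we may take $m=n-n_3$. Since $\delta_n$ is nondecreasing there, its sum is bounded.

On the initial piece, the number of terms is bounded unless $Y_0\le-1$. In that case $n_1\le2.02|Y_0|$, and $|Y_k|\ge|Y_0|/2$ for $k\le n/5$. We may then take $m=(nY_0^2)^{1/3}$, and $\sum_{1\le n\le n_1}(nY_0^2)^{-1/3}\le C$. This proves (27).

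Together with Step 1, it gives
$$|\Pi_n|\ge c|\Pi_k|\qquad(0\le k\le n\le\nu,\ n<\infty).\tag{28}$$

**Step 4: the state outgrows the noise.** We claim that
$$|\Pi_n|\ge c(1+n/N)^2\qquad(n\le\nu,\ n<\infty).\tag{29}$$
Let $C_1$ be large. For $n\le C_1N$, this follows from (28).

Next let $C_1N\le n<n_3$. In the denominator of (26), bound $S_0$ and the terms with $k<n_2$ using (28). For the other terms, $|\Pi_k|\le|\Pi_{n-1}|$. Hence
$$S_n\le x_0^2\Pi_{n-1}^2\Big(CN^3+\sum_{k<n}(N+1.01k)^2\Big)\le0.35\,x_0^2\Pi_{n-1}^2n^3 .$$
Since $Y_{n-1}\ge0.98n$, we get $f_n\ge2.5/n^2$. Using $|\theta_n|\ge1$ and summing backwards,
$$\log|\theta_k|\ge2.5\Big(\frac1{k+1}-\frac1{n+1}\Big),\qquad C_1N\le k\le n<n_3.\tag{30}$$
Here $|\vartheta_k|\ge|\theta_k|$. Summing over $k$ gives $\log|\Pi_n|\ge2.5\log(n/N)-C$. This proves (29) for $n<n_3$, and (28) extends it to $n=n_3$.

Finally, suppose that $n_3<\nu$. By (26) and (28), $f_n\ge c/n^2$ for $C_1N\le n<\nu$. With $n_4=\max(n_3,\lceil C_1N\rceil)$, it follows that $\delta_n\ge c/n_4$ for $2n_4\le n<\nu$. By (27),
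$$n_3<\nu\quad\Longrightarrow\quad\nu\le C(n_3+N).\tag{31}$$
Now (28) gives (29) for the remaining $n$.

**Step 5: contradiction.** Suppose that $\nu<\infty$. Split $[1,\nu]$ into a bounded number of intervals on which $|\Pi_n|$ is monotone and $\vartheta_n$ has constant sign. Split further at the points $2^jN$. By (15), (24) and (29), the $j$th dyadic range contributes at most $CK_2^{-1/2}2^{-j}$ to the sum in (25). Thus $X_\nu$ and $\tilde X_\nu$ are within $CK_2^{-1/2}$ of $1$, and
$$x_\nu^2\ge cK_2N(1+\nu/N)^4.$$
For large $K_2$ this contradicts the definition of $\nu$.

Hence $\nu=\infty$, and $n_3=\infty$ by (31). The sequence $a_n=\log|\theta_n|$ is then eventually nonincreasing, and (30) gives $a_n\ge2.5/(n+1)$ for large $n$.

On the other hand, $|\Pi_k|\le|\Pi_{n-1}|e^{-(n-1-k)a_{n-1}}$ for $n_2\le k<n$. Since $Y_k$ is increasing,
$$S_n\le O(1)+\frac{x_0^2\Pi_{n-1}^2Y_{n-1}^2}{1-e^{-2a_{n-1}}}.$$
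The numerator tends to infinity. So for large $n$, (26) gives
$$a_n\le a_{n-1}-0.9\,(1-e^{-2a_{n-1}})/n.$$
This forces $a_n\to0$. It then gives $a_n\le(1-1.5/n)a_{n-1}$, so $a_n=O(n^{-3/2})$. This contradicts the lower bound on $a_n$. ∎

## Appendix D. Proof of Lemma 4.3

Let $F$ be the part of $E$ on which no time $n\ge n_0$ is safe or a burst time. We prove that $\mathbb P(F)=0$. Constants may now depend on $K_1$ and $K_2$.

On $F$, (17) and the failure of (7) give
$$|\varepsilon_n|\le C(1+|\theta_{n-1}|)\big(S_n^{1/8}+|\psi_{n-1}|^{1/3}\big).\tag{32}$$
Apply Hölder's inequality and (11) with $r=7/4$ and $r=3/2$. For $w\le6S_t^{1/4}$, we obtain
$$\sum_{t<n\le t+w}\frac{|\theta_n-\theta_{n-1}|}{1+|\theta_{n-1}|}\le C\big(w^{1/2}S_t^{-3/8}+w^{1/3}S_t^{-1/3}\big)\le C(w/S_t)^{1/3}.\tag{33}$$
Write $T=T_t=\lceil S_t^{1/4}\rceil$. We first confine $|\theta_t|$ to within $C/T_t$ of $1$, and then show that the noise makes this impossible.

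**Step 1: the stable side.** Let $\delta_t>0$. By (33), $\theta_n$ moves by at most $C/T$ on $(t,t+T]$. There, $|x_n|$ also obeys the bound (32). Hölder's inequality and (11) with $r=3$ give
$$\sum_{t<n\le t+T}x_n^2/S_n\le C\big(TS_t^{-3/4}+T^{2/3}S_t^{-2/3}\big)\le CT^{-2}.$$
So $x_n^2/S_n\le CT^{-3}$ for some $n$ in the window. If $\delta_tT$ were large, this $n$ would be safe. Hence $\delta_t\le C/T_t$ on $F$ for all large $t$.

**Step 2: the unstable side.** Suppose that $|\theta_t|>1$. Put
$$\alpha=1/\theta_t,\quad\ell=1/(1-|\alpha|),\quad\Lambda=S_t/\ell^4,\quad L=\Lambda^{1/100}.$$
We show that $\mathbb P(F\mid\mathcal F_t)\le1-c$ when $\Lambda$ exceeds a large constant. Relabel $t$ as $0$, and let
$$Z=\theta_0x_0+\sum_{k\ge1}\alpha^{k-1}(y_k-\eta_k).$$
This is the sum of a term known at time $0$ and $H(\alpha)\sum_{k\ge1}\alpha^{k-1}e_k$. By Assumption 2, $|H(\alpha)|$ is bounded below. So by (10) and (16), the event
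$$B=\big\{|Z|\ge c_2\ell^{1/2},\ \ \|\hat y\|_{(0,n]}\le L\ell^{1/2}(1+n/\ell)\text{ for all }n\big\}$$
has conditional probability at least $c$. The constant $c_2$ depends only on $H$ and $\sigma$. We show that $B\cap F$ is empty.

On this intersection, let $\nu$ be the first $n$ with
$$\sum_{k=1}^n\frac{|\theta_k-\theta_{k-1}|}{1+|\theta_{k-1}|}>\frac{L^{-25}}{\ell}.$$
For $k<\nu$, $\theta_k$ has the sign of $\theta_0$, and $|1/\theta_k-\alpha|\le CL^{-25}/\ell$. In particular, $1/|\theta_k|\le1-1/(2\ell)$.

Now put $\Pi_n=\vartheta_2\cdots\vartheta_n$, with $\Pi_1=1$, and let $X_n=x_n/\Pi_n$ and $Y_n=\psi_n/\Pi_n$. Then
$$X_n=\vartheta_1x_0+\sum_{k=1}^ny_k/\Pi_k,\qquad Y_n-Y_{n-1}=X_n\quad(n\ge2).$$
Before $\nu$, the differences $d_k=|\Pi_k|^{-1}-|\alpha|^{k-1}$ satisfy
$$|d_k|+\ell|d_{k+1}-d_k|\le CL^{-25}e^{-k/(4\ell)}.$$
Also $|\vartheta_1/\theta_0-1|\le CL^{-25}$ and $|\theta_0x_0|\le|Z|+CL\ell^{1/2}$. By (15) and (17), for $n<\nu$,
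$$|X_n-Z|\le CL^{-25}|Z|+\ell^{1/2}\big(CL^{-24}+CLe^{-n/(4\ell)}+C_0\beta^\circ\big),\tag{34}$$
where $C_0$ is an absolute constant. We require $C_0\beta^\circ\le c_2/4$. Then, for $\ell L\le n<\nu$, $X_n$ has the sign of $Z$ and $|X_n|\ge c_2\ell^{1/2}/2$.

Cut time into blocks $(jw,(j+1)w]$ of length $w=3\lceil\ell\rceil$. On a block contained in $[\ell L,\nu)$, $Y_n$ is monotone with steps of size at least $c\ell^{1/2}$. Thus $\sum Y_n^2\ge c\ell^4$ over the block, while $\Pi_n^2\ge e^{3j}$. Consequently
$$S_{jw}\ge c\ell^4e^{3j}\qquad\text{if }j\ge L\text{ and }jw<\nu.$$
Apply (33) to each block. The sum defining $\nu$ is at most
$$C\ell^{-1}\big(L\Lambda^{-1/3}+e^{-L}\big)<L^{-25}/\ell .$$
So $\nu=\infty$.

Now $|\Pi_n|$ grows exponentially. By (34), $x_n^2\ge c\Pi_n^2$ for large $n$, while $\psi_n=O(n|\Pi_n|)$ and $S_n=O(n^3\Pi_n^2)$. Thus (7) holds for large $n$, which is impossible on $F$.

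The zero–one principle and Step 1 now give a deterministic $C$ such that, a.s. on $F$,
$$\big||\theta_t|-1\big|\le C/T_t\quad\text{for all large }t.\tag{35}$$

**Step 3: the boundary.** Fix $t_1$, and let $F'$ be the part of $F$ on which (35) holds for all $t\ge t_1$. It remains to show that $\mathbb P(F')=0$.

On $F'$, for large $t$, (33) and (35) give $\theta_n=\iota+O(1/T)$ on $[t,t+T]$, where $\iota=\operatorname{sign}\theta_t$. Let $\Psi$ be the maximum of $|\psi_n|$ on this interval. Since there is no burst time,
$$x_n^2\le K_2\big((S_t+T\Psi^2)^{1/4}+\Psi^{2/3}\big)\le C(T+\Psi^{2/3}).\tag{36}$$
By (5c), $\Psi\le C|\psi_t|+CT(T^{1/2}+\Psi^{1/3})$. Therefore
$$\Psi\le C(|\psi_t|+T^{3/2}).\tag{37}$$

Put $\zeta_t=|\psi_t|/T_t^{3/2}$. For a large constant $K_3$, we claim that $\zeta_t\le K_3$ infinitely often on $F'$. Otherwise $S_n^{1/4}$ would eventually grow by at least $K_3^2/5$ per step, so that $T_{t+T}\ge K_3^2T/5$. Then (37) would give $\zeta_{t+T}\le CK_3^{-3}(\zeta_t+1)\le\zeta_t/2$ for all large $t$, a contradiction.

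At a time with $\zeta_t\le K_3$, (36) and (37) give $|x_n|\le CT^{1/2}$ throughout the window. Multiply $y_n=x_n-\vartheta_nx_{n-1}$ by $\iota^n$ and sum. The leading terms telescope, and with (2) and (17) we get
$$\Big|\sum_{t<n\le t+T}\iota^n\hat y_n\Big|\le CT^{1/2}.\tag{38}$$

Given $\mathcal F_t$, the sum divided by $T^{1/2}$ is asymptotically normal with variance $\sigma^2H(\iota)^2>0$ as $T\to\infty$, uniformly in $t$, by Lyapunov's theorem. So (38) fails with conditional probability at least $c>0$ when $T$ is large. Apply the zero–one principle to $F'$ and $G_t=\{\zeta_t\le K_3,\ S_t\ge\kappa t\}$. Since $G_t$ occurs infinitely often on $F'$, we conclude that $\mathbb P(F')=0$. ∎

## Appendix E. Proof of Theorem 4.2

For later use, we allow $y_n=e_n-\theta^*e_{n-1}+\eta_n$, where $\eta$ satisfies (2) and $\eta_n=O(n^{-1/2+})$. Here
$$W'(\theta)=\sigma^2\frac{(\theta-\theta^*)(1-\theta\theta^*)}{(1-\theta^2)^2},$$
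so Theorem 4.1 gives $\Delta_n:=\theta_n-\theta^*\to0$ a.s.

The filters are then eventually uniformly stable. Thus $x_n,\varepsilon_n,\psi_n=O(\xi_n)$, where $\xi_n=1+\sum_{j<n}\lambda_1^j|e_{n-j}|$ and $|\theta^*|<\lambda_1<1$. Almost surely, $\xi_n=O(n^{0+})$ and $\sum_{k\le n}\xi_k^2=O(n)$. Since $S_n\ge\kappa n$ eventually, both $\theta_n-\theta_{n-1}$ and $x_n-\varepsilon_n$ are $O(n^{-1+})$.

Put $r_n=\varepsilon_n-e_n-\Delta_{n-1}\psi_{n-1}$. From (5),
$$S_n\Delta_n=S_{n-1}\Delta_{n-1}-\psi_{n-1}(e_n+r_n),\tag{39}$$
$$r_n-\theta^*r_{n-1}=\eta_n-\Delta_{n-1}^2\psi_{n-2}+O(n^{-1+}).$$
Let a superscript $\circ$ denote filtering by $(1-\theta^*q^{-1})^{-1}$. Then
$$r_n=\eta_n^\circ+O(\Delta_{n-1}^2\xi_n)+O(n^{-1+}).$$
Summing (39) gives
$$n|\Delta_n|=O(n^{1/2+})+O\Big(\sum_{k\le n}\Delta_{k-1}^2\xi_k^2\Big).$$

Fix $\gamma\in(0,1/2)$ and let $D_n=\max_{k\le n}k^{1/2-\gamma}|\Delta_k|$. Since $\Delta_k\to0$, the last sum is $O(1)+o(n^{1/2+\gamma})D_n$. Hence $D_n\le O(1)+D_n/2$, and so $\Delta_n=O(n^{-1/2+})$.

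It follows that $\psi_n=e_n^\circ+O(n^{-1/2+})$ and $S_n/n\to\sigma^2/(1-\theta^{*2})$. Summing (39) again,
$$S_n\Delta_n=-\sum_{k\le n}e_{k-1}^\circ e_k-\sum_{k\le n}e_{k-1}^\circ\eta_k^\circ+O(n^{0+}).\tag{40}$$
For $\eta=0$, the martingale central limit theorem completes the proof. ∎

## Appendix F. Proof of Theorem 4.3

Here $x_n=\varepsilon_n$. Put
$$\rho_n=\frac{\psi_{n-1}^2}{S_n},\qquad\mu_n=-\frac{\theta_n\psi_{n-1}}{x_n},\qquad d_n=\frac{y_{n+1}}{\theta_nx_n}.$$
Then $\psi_n=(1-\mu_n)x_n$ and $x_{n+1}=\theta_nx_n(1+d_n)$. Substitution in (5b) gives
$$\frac{\theta_{n+1}}{\theta_n}=1-\frac{\rho_{n+1}(1+d_n)}{1-\mu_n},\qquad\mu_{n+1}=\rho_{n+1}-\frac{1-\mu_n}{1+d_n},\tag{41}$$
$$1-\rho_{n+1}\le\frac{S_n}{\psi_n^2}=\frac{\mu_n^2}{\rho_n(1-\mu_n)^2\theta_n^2}.\tag{42}$$

The first two steps give $x_2=y_2$, $\theta_2=-y_1y_2/(S_0+y_1^2)$ and $\mu_2=\rho_2=y_1^2/(S_0+y_1^2)$. For every $M$, the event
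$$\big\{0.74\le\rho_2\le0.76,\quad|y_2|\ge M,\quad|e_n|\le n\text{ for all }n\ge3\big\}$$
has positive probability. On it, $|\theta_2|\ge c|y_2|$ and $|y_{n+1}|\le C(|y_2|+n)$.

Take $M$ large. We prove by induction that, for $n\ge2$,
$$0.7\le\mu_n\le0.8,\qquad\rho_n\ge0.7,\qquad|\theta_n|\ge2^{n-2}|\theta_2|,\qquad|x_n|\ge|y_2|.$$
These bounds and (42) imply $|d_n|+(1-\rho_{n+1})\le Cn2^{-n}/M$. By (41), $|\theta_{n+1}/\theta_n|\ge0.98/0.3-1>2$ and $|\mu_{n+1}-\mu_n|\le Cn2^{-n}/M$. The latter bounds sum to less than $0.04$. Also $\rho_{n+1}\ge0.7$ and $|x_{n+1}|\ge|x_n|$. This closes the induction. ∎

## Appendix G. Proof of Theorem 5.1

Let $\mathcal F_n=\sigma(e_k,s_k:k\le n)$. Call a sequence $\xi$ *balanced* if
$$\mathbb E\Big|\sum_{k\in I}\xi_k\Big|^r\le C_r|I|^{r/2}$$
for all intervals $I$ and all $r\ge2$. By the Borel–Cantelli lemma, such a sequence has $|\sum_I\xi_k|=O(n^{0+})|I|^{1/2}$, uniformly over $I\subset[1,n]$.

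Suppose also that $a_n=O(n^{-1/2+})$ and $a_n-a_{n-1}=O(n^{-1+})$. Cut an interval $I\subset[n,2n]$ into $O(\sqrt n)$ pieces $J$ of length at most $\lceil\sqrt n\rceil$. By summation by parts, each piece contributes $O(n^{-1/2+})|J|^{1/2}$ to $\sum_Ia_k\xi_k$. The Cauchy–Schwarz inequality and summation over dyadic ranges give
$$\sup_{I\subset(n,\infty)}|I|^{-1/2}\Big|\sum_Ia_k\xi_k\Big|=O(n^{-1/4+}),\qquad\sum_{k\le n}a_k\xi_k=O(n^{1/4+}).\tag{43}$$

**Preliminary estimate.** The pair $(b_k,\theta_k)$ depends only on $e_1,\dots,e_k$ and $s_1,\dots,s_{k-1}$. Hence $g_j(b_k,\theta_k)s_k$ is a martingale difference sequence. So is $g_j(b_k,\theta_k)s_ke_{k+d}$ for each integer $d$: the fresh factor is $e_{k+d}$ if $d\ge1$, and $s_k$ otherwise. By Burkholder's inequality, $(\pm1)^ku_k$ is balanced. So is the product of $u$ and $e$ after each has passed through a fixed stable filter.

The same argument for products of input terms gives
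$$\sum_{k\le n}\varphi_k\varphi_k^T=\sum_{k\le n}\Gamma\big(g(b_k,\theta_k)\big)+O(n^{1/2+}),$$
where $\Gamma(g)$ is the $p\times p$ covariance matrix of the moving average with coefficients $g$. By compactness and $\inf|g_0|>0$, we have $\Gamma(g)\ge cI$ on the range of the design map. Therefore
$$\tilde b_n-b^*=O(n^{-1/2+}),\qquad\tilde b_n-\tilde b_{n-1}=O(n^{-1+}).$$

**Noise model.** The perturbation in Step 2 is $\eta_n=(b^*-\tilde b_{n-1})^T\varphi_n=O(n^{-1/2+})$. It satisfies (2) by (43), so Appendix E applies. Moreover,
$$\eta_n^\circ=(b^*-\tilde b_{n-1})^T\varphi_n^\circ+O(n^{-1+}).$$
By (43), the second sum in (40) is $O(n^{1/4+})$.

**Plant estimate.** The prefilter recursions and the bounds on $\Delta_n$ give
$$\varphi_n^f=\varphi_n^\circ+O(n^{-1/2+}),\qquad v_n^f-b^{*T}\varphi_n^f=e_n+\Delta_{n-1}e_{n-1}^\circ+O(n^{-1+}).$$
Using (43) and the martingale bound in Appendix A,
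$$\Big(I+\sum_{k\le n}\varphi_k^f\varphi_k^{fT}\Big)(b_n-b^*)=\sum_{k\le n}\varphi_k^\circ e_k+O(n^{1/4+}).\tag{44}$$
Since $\varphi_k=\varphi_k^\circ-\theta^*\varphi_{k-1}^\circ$, the matrix on the left is eventually at least $cnI$. Thus $b_n\to b^*$, and $g(b_n,\theta_n)\to g(b^*,\theta^*)$ a.s.

Let $\varphi_k^*$ be $\varphi_k^\circ$ with $u$ replaced by $u^*$. Dominated convergence gives $\mathbb E|\varphi_k^\circ-\varphi_k^*|^2\to0$. So the matrix in (44), divided by $n$, converges in probability to $R_*$, and the right side equals $\sum_{k\le n}\varphi_k^*e_k+o_{\mathbb P}(\sqrt n)$.

Finally, $\varphi_k^*$ and $e_{k-1}^\circ$ are independent and have mean zero. The martingale central limit theorem, applied jointly to (40) and (44), gives the stated limit. ∎

## References

[1] L. Huang, H. Hjalmarsson and L. Gerencsér, "Adaptive input design for LTI systems," arXiv:1310.3973.

[2] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Automat. Control*, vol. 22, pp. 551–575, 1977.

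[3] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification*. MIT Press, 1983.

[4] L. Gerencsér, "Rate of convergence of recursive estimators," *SIAM J. Control Optim.*, vol. 30, 1992.

[5] L. Gerencsér, "A representation theorem for the error of recursive estimators," *SIAM J. Control Optim.*, vol. 44, pp. 2123–2188, 2006.

[6] E. J. Hannan, "Recursive estimation based on ARMA models," *Ann. Statist.*, vol. 8, 1980.

[7] T. L. Lai and Z. Ying, "Recursive identification and adaptive prediction in linear stochastic systems," *SIAM J. Control Optim.*, vol. 29, 1991.

[8] I. D. Landau, R. Lozano, M. M'Saad and A. Karimi, *Adaptive Control: Algorithms, Analysis and Applications*, arXiv:2406.07073.

[9] J. L. Cantor and D. F. Findley, "Recursive estimation of possibly misspecified MA(1) models: Convergence of a general algorithm," arXiv:math/0702764.

[10] V. Solo, "The convergence of AML," *IEEE Trans. Automat. Control*, vol. 24, 1979.

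[11] O. Macchi and M. Jaidane-Saidane, "Adaptive IIR filtering and chaotic dynamics: Application to audiofrequency coding," *IEEE Trans. Circuits Syst.*, vol. 36, 1989.

[12] L. Ljung, *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.

[13] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[14] P. Whittle, "Bounds for the moments of linear and quadratic forms in independent variables," *Theory Probab. Appl.*, vol. 5, 1960.
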